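\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}

\title{The limit of recursive predictive distributions:\\ densities, atoms and dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(X_n)$ have predictive distributions $\sigma_0=\nu$ and $\sigma_{n+1}=(1-w_n)\sigma_n+w_n\alpha_n(X_{n+1})$, where the $\alpha_n$ are kernels and the weights $w_n$ may depend on past data. Berti, Dreassi, Leisen, Pratelli and Rigo gave a condition on the kernels under which $(X_n)$ is conditionally identically distributed, so that $\sigma_n$ has a weak limit $\mu$. For kernels built from refining partitions, they gave sufficient conditions for $\mu$ to be absolutely continuous or degenerate, and they left the case of Dirichlet weights open. We show that their condition on the kernels is also necessary when the weights are positive. Under that condition alone, we determine the Lebesgue decomposition of $\mu$ and the limit of the total variation distance $\norm{\sigma_n-\mu}$ by an explicit series test. For partitions, we also find the local dimension of $\mu$. With Dirichlet weights, $\mu\ll\nu$ a.s.\ if and only if $\sum_n n^{-2}\,\nu(H_n(y))^{-1}<\infty$ for $\nu$-almost all $y$, where $H_n(y)$ is the cell of the $n$-th partition containing $y$.
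\end{abstract}

\noindent\textbf{MSC:} 60G25, 60G57, 60G30, 62F15.

\noindent\textbf{Keywords:} Absolute continuity, Conditional identity in distribution, Hausdorff dimension, Predictive distribution, Total variation distance.

\section{Introduction}

A forecaster observes $X_1,X_2,\ldots$, with values in a measurable space $(S,\cB)$. After $n$ observations, the forecaster announces a probability measure $\sigma_n=\sigma_n(X_1,\ldots,X_n)$ for the next one. When these announcements depend measurably on the data, $\sigma=(\sigma_n:n\ge0)$ is called a \emph{strategy}. By the Ionescu-Tulcea theorem, exactly one law $P_\sigma$ of $(X_n)$ has the $\sigma_n$ as its predictive distributions. A strategy thus specifies a model with no reference to a prior; see \cite{REV} for a review.

Berti, Dreassi, Leisen, Pratelli and Rigo \cite{SRC} studied the strategies
\begin{equation}\label{rec}
\sigma_0=\nu,\qquad \sigma_{n+1}=q_n\,\sigma_n+w_n\,\alpha_n(X_{n+1}),\qquad w_n=1-q_n.
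\end{equation}
Here $\nu$ is a probability measure, $q_n$ is a $[0,1]$-valued measurable function of $(X_1,\ldots,X_n)$, and $\alpha_n$ is a \emph{kernel}, that is, a measurable family $\{\alpha_n(y):y\in S\}$ of probability measures on $\cB$. Their Theorem 2 says that $(X_n)$ is conditionally identically distributed (c.i.d.) if
\begin{equation}\label{K}
\int\alpha_0(z)\,\nu(dz)=\nu\qquad\text{and}\qquad\int\alpha_{n+1}(z)\,\alpha_n(y)(dz)=\alpha_n(y)
\end{equation}
for all $n\ge0$ and $\nu$-almost all $y$. (We quote \cite{SRC} with the numbering of its arXiv version.) In that case $\sigma_n$ converges weakly a.s.\ to a random probability measure $\mu$. This paper describes $\mu$.

\subsection{Motivations}

The law of $\mu$ plays the role of the prior that the forecaster did not have to choose. It is therefore important to know whether $\mu$ has a density, whether it has atoms, and whether $\sigma_n$ approximates it uniformly over all events.

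The leading example in \cite{SRC} is the \emph{partition strategy}. Take countable measurable partitions $\cH_0,\cH_1,\ldots$ of $S$, each refining the previous one, whose cells have positive $\nu$-measure. Let $H_n(y)$ be the cell of $\cH_n$ containing $y$, and put
\[
\alpha_n(y)=\nu\bigl(\cdot\mid H_n(y)\bigr),\qquad p_n(y)=\nu\bigl(H_n(y)\bigr).
\]
With $\norm{\cdot}$ denoting total variation, Theorem 15 of \cite{SRC} gives the following.
\begin{itemize}
\item If $\sum_nw_n<\infty$ a.s., then $\norm{\sigma_n-\mu}\to0$ a.s. For a partition strategy, also $\mu\ll\nu$ a.s.
\item For a partition strategy with mesh tending to $0$, $\mu$ is a.s.\ a point mass if $c_n\le w_n\le1-a$ for constants $a>0$ and $c_n\ge 0$ with $\sum_nc_n^2=\infty$.
\end{itemize}
Neither statement applies when $\sum_nw_n=\infty$ and $\sum_nw_n^2<\infty$, which is the usual range for the step sizes of a recursive procedure. This range contains the Dirichlet weights $w_n=1/(n+1+c)$, for which the behavior of $\mu$ is posed in \cite{SRC} as an open problem.

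The closest related results are of three kinds.
\begin{itemize}
\item Kernels that do not depend on $n$ are treated in \cite{CLASS,ASY,KBDS}. With Dirichlet weights, $\mu$ then has a stick-breaking representation and $\norm{\sigma_n-\mu}\to0$ a.s.\ \cite[Th.~9--10]{KBDS}. For two-color urns with nonrandom weights, the role of $\sum_nw_n^2$ was found in \cite{PEM}.
\item For a c.i.d.\ sequence with dominated predictives, a.s.\ absolute continuity of $\mu$ is equivalent to a.s.\ convergence in total variation \cite[Th.~1]{BPR13}; see \cite{BC} for a recent extension. This does not say whether the two properties hold for a given strategy.
\item For predictives given by kernel density estimates, a different model, sufficient conditions for a density are obtained in \cite{HIL} from a second moment bound.
\end{itemize}
We are not aware of an earlier exact criterion, in terms of the weights and the partitions, for a partition strategy.

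\subsection{Our contribution}

The results are easiest to state for a partition strategy such that $\nu$ is diffuse and $\bigcap_nH_n(y)=\{y\}$ for all $y$. For $0<t\le1$, define
\begin{equation}\label{St}
\Sigma_t(y)=\sum_{n\ge0}\frac{w_n^2}{w_n+p_n(y)^t}.
\end{equation}
With no assumption on the weights, the following statements hold a.s.
\begin{itemize}
\item[(i)] The absolutely continuous part of $\mu$ is its restriction to $\{\Sigma_1<\infty\}$, and the singular part is its restriction to $\{\Sigma_1=\infty\}$.
\item[(ii)] $\lim_n\norm{\sigma_n-\mu}=\mu(\Sigma_1=\infty)$.
\item[(iii)] $\mu$ is a point mass if $\sum_nw_n^2=\infty$, and is diffuse otherwise.
\item[(iv)] For $\mu$-almost all $y$, with the convention $\sup\emptyset=0$,
\[
\liminf_n\frac{\log\mu(H_n(y))}{\log\nu(H_n(y))}=\sup\bigl\{t\in(0,1):\Sigma_t(y)<\infty\bigr\}.
\]
\end{itemize}
In particular, between the two regimes of \cite{SRC} there is a third one, where $\mu$ is diffuse and singular. The open problem is solved in Example \ref{dir}.

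Statements (i)--(iii) are special cases of Theorems \ref{main} and \ref{atoms}, which apply to all kernels satisfying \eqref{K}, dominated or not. Theorem \ref{struct} shows that \eqref{K} is necessary for conditional identity in distribution when the weights are positive. Hence every c.i.d.\ strategy \eqref{rec} with positive weights is covered.

The proofs use classical ideas. We look at the data from a point sampled from $\mu$, as is done for cascades in \cite{KP} and for branching processes in \cite{LPP}. Under this change of measure, the predictive density is bounded below through Hellinger integrals, following \cite{KAK,KLS}. It is bounded above by an almost supermartingale argument in the manner of \cite{RS}.

\section{Preliminaries}

\subsection{Notation and assumptions}

We assume that $S$ is a Borel set in a Polish space, with Borel $\sigma$-field $\cB$. The $X_n$ are the coordinates on $S^\infty$, $\cF_n=\sigma(X_1,\ldots,X_n)$, and $\cF_0$ is trivial. Unless another measure is indicated, $E$ and ``a.s.'' refer to $P_\sigma$. We set $\norm{\rho-\rho'}=\sup_{A\in\cB}|\rho(A)-\rho'(A)|$.

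For a probability $\rho$, kernels $\alpha,\alpha'$ and a function $g$, we write
\[
\rho(g)=\int g\,d\rho,\qquad \alpha g(y)=\alpha(y)(g),\qquad \rho\alpha=\int\alpha(y)\,\rho(dy),\qquad(\alpha\alpha')(y)=\alpha(y)\alpha'.
\]
Identities between kernels are meant $\nu$-a.e. Thus \eqref{K} reads $\nu\alpha_0=\nu$ and $\alpha_n\alpha_{n+1}=\alpha_n$.

Let $\cG_0\subset\cG_1\subset\cdots\subset\cB$ be countably generated $\sigma$-fields and $\cG_\infty=\sigma(\bigcup_n\cG_n)$. For $0\le n\le\infty$, we denote by $H_n(y)$ the atom of $\cG_n$ containing $y$, and by $\pi_n$ a $\cG_n$-measurable regular conditional distribution of $\nu$ given $\cG_n$. Recall that $\{(y,z):z\in H_n(y)\}\in\cG_n\otimes\cG_n$, that $\pi_n$ is constant on atoms, and that $\pi_n(y)(H_n(y))=1$ for $\nu$-almost all $y$.

\subsection{Conditional identity in distribution}

The sequence $(X_n)$ is c.i.d.\ if $P_\sigma(X_k\in\cdot\mid\cF_n)=\sigma_n$ a.s.\ for all $k>n\ge0$. Equivalently, $(\sigma_n(A))$ is a martingale for each $A\in\cB$. In that case $X_n\sim\nu$ for all $n$, $\sigma_n$ has an a.s.\ weak limit $\mu$, and
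\begin{equation}\label{mart}
\sigma_n(g)=E\{\mu(g)\mid\cF_n\}\longrightarrow\mu(g)\quad\text{a.s.}
\end{equation}
for every bounded measurable $g$; see \cite{BPR04} and \cite[Sect.~2.2]{SRC}. By a monotone class argument, the equality in \eqref{mart} also holds for bounded $\cF_n\otimes\cB$-measurable $g$. Note that a fixed $\nu$-null set is a.s.\ null for $\mu$ and for every $\sigma_n$.

\subsection{Two martingale facts}

Let $(\cA_n)$ be a filtration generating $\cA_\infty$. We use the following results; see \cite[Sect.~4.3]{DUR}.
\begin{itemize}
\item[(M1)] Let $Q$ and $R$ be finite measures such that $Q$ has density $L_n$ with respect to $R$ on $\cA_n$. Put $L=\limsup_nL_n$. Then $L_n\to L<\infty$ $R$-a.e., and $Q(B)=\int_BL\,dR+Q(B\cap\{L=\infty\})$ for all $B\in\cA_\infty$.
\item[(M2)] If $Q$ is a probability and $B_n\in\cA_{n+1}$, then $\limsup_nB_n=\{\sum_nQ(B_n\mid\cA_n)=\infty\}$ up to a $Q$-null set.
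\end{itemize}

\section{Convex combinations and their filtrations}

From now on, $\sigma$ is given by \eqref{rec}. By \cite[Cor.~3]{SRC}, the choice $\alpha_n=\pi_n$ satisfies \eqref{K}. The next result shows that a filtration underlies every solution of \eqref{K}. For a constant kernel and Dirichlet weights, related characterizations are in \cite{SS,CSS}.

\begin{thm}\label{struct}
Consider the statements:
\begin{itemize}
\item[(a)] $(X_n)$ is c.i.d.\ under $P_\sigma$;
\item[(b)] condition \eqref{K} holds;
\item[(c)] there are countably generated $\sigma$-fields $\cG_0\subset\cG_1\subset\cdots\subset\cB$ such that, for all $n\ge0$,
\begin{equation}\label{filt}
\nu\alpha_n=\nu,\qquad\alpha_n\pi_{n+1}=\alpha_n,\qquad\alpha_n(y)(H_n(y))=1\ \text{ for $\nu$-almost all }y.
\end{equation}
\end{itemize}
Then (b) and (c) are equivalent and imply (a). If $w_n>0$ a.s.\ for all $n$, the three statements are equivalent.
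\end{thm}

\begin{proof}
The implication (b)$\Rightarrow$(a) is \cite[Th.~2]{SRC}.

Assume (a), with positive weights. Conditioning \eqref{rec} on $\cF_n$ gives $\sigma_n\alpha_n=\sigma_n$ a.s. In particular, $\nu\alpha_0=\nu$. Fix $A\in\cB$ and let $g=\alpha_{n+1}1_A-1_A$. Then $\sigma_{n+1}(g)=0$ a.s., and the martingale property gives $\sigma_n(g)=0$ a.s. By \eqref{rec}, $\alpha_ng(X_{n+1})=0$ a.s. Since $X_{n+1}\sim\nu$, (b) follows.

Assume (c). For $G\in\cG_n$ and $A\in\cB$, we have $\int_G\alpha_n1_A\,d\nu=\nu\alpha_n(A\cap G)=\nu(A\cap G)$. This means that
\begin{equation}\label{pia}
\pi_n\alpha_n=\pi_n.
\end{equation}
Hence $\alpha_n\alpha_{n+1}=\alpha_n\pi_{n+1}\alpha_{n+1}=\alpha_n\pi_{n+1}=\alpha_n$, which gives (b).

Assume (b). Since $\nu\alpha_n=\nu$ implies $\nu\alpha_{n+1}=\nu\alpha_n\alpha_{n+1}=\nu$, each $\alpha_n$ preserves $\nu$ and is a contraction of $L^2(\nu)$. For $g\in L^2(\nu)$,
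\[
\iint\{g(z)-g(y)\}^2\,\alpha_n(y)(dz)\,\nu(dy)=2\int g\,(g-\alpha_ng)\,d\nu.
\]
So $\alpha_ng=g$ if and only if $g(z)=g(y)$ for almost all pairs $(y,z)$. It follows that $\cI_n=\{G\in\cB:\alpha_n1_G=1_G\ \nu\text{-a.e.}\}$ is a $\sigma$-field and that $L^2(\cI_n)$ is the space of fixed points of $\alpha_n$.

By the mean ergodic theorem, $N^{-1}\sum_{k<N}\alpha_{n+1}^kg\to E_\nu(g\mid\cI_{n+1})$ in $L^2(\nu)$. As $\alpha_n\alpha_{n+1}^k=\alpha_n$ for all $k$, we get
\begin{equation}\label{erg}
\alpha_nE_\nu(g\mid\cI_{n+1})=\alpha_ng.
\end{equation}
If $G\in\cI_n$, then \eqref{erg} gives $\norm{1_G}_{L^2}\le\norm{E_\nu(1_G\mid\cI_{n+1})}_{L^2}$, which forces $G\in\cI_{n+1}$. Thus $(\cI_n)$ is increasing. Since $L^2(\nu)$ is separable, there are increasing countably generated $\cG_n\subset\cI_n$ which agree with $\cI_n$ up to $\nu$-null sets. Now \eqref{erg} says that $\alpha_n\pi_{n+1}=\alpha_n$. Applying $\alpha_n1_G=1_G$ to a countable field generating $\cG_n$ gives the last part of \eqref{filt}.
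\end{proof}

In the rest of the paper, we assume \eqref{K} and fix any filtration satisfying \eqref{filt}. With the convention $\pi_{-1}(y)=\nu$, define
\[
r_n(y)=\pi_{n-1}(y)\bigl(H_n(y)\bigr),\qquad p_n(y)=\prod_{\substack{0\le j\le n\\ r_j(y)>0}}r_j(y),\qquad b_n(z,y)=\frac{\alpha_n(z)\bigl(H_{n+1}(y)\bigr)}{r_{n+1}(y)}.
\]
An empty product is $1$, and $b_n(z,y)=0$ if $r_{n+1}(y)=0$. Thus $r_n$ is the probability of an atom given the preceding atom, and $b_n$ compares $\alpha_n$ with $\pi_n$. The general form of the series $\Sigma_1$ is
\begin{equation}\label{Sig}
\Sigma(y)=\sum_{n\ge0}\int\frac{\{w_n\,b_n(z,y)\}^2}{w_n\,b_n(z,y)+p_n(y)}\,\pi_n(y)(dz).
\end{equation}
Each term is finite, because $b_n(\cdot,y)$ is bounded. Finally, let
\begin{gather*}
U=\{y:r_n(y)>0\text{ for all large }n\},\qquad D=\{y\in U:\inf_np_n(y)>0\},\\
T=D\cup\{y\in U:\Sigma(y)<\infty\},\qquad V=\{y:\nu(H_n(y))>0\text{ for all finite }n\}.
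\end{gather*}
The sets $U$, $D$ and $V$ are nonrandom and belong to $\cG_\infty$. The set $T$ depends on the data only through the weights.

\begin{ex}\label{part}\textbf{(Partitions).}
For a partition strategy, take $\cG_n=\sigma(\cH_n)$. Then $\alpha_n=\pi_n$, $p_n(y)=\nu(H_n(y))$ and $b_n(\cdot,y)=1_{H_n(y)}$. Therefore
\[
U=V=S,\qquad D=\{y:\nu(H_\infty(y))>0\},\qquad T=D\cup\{\Sigma_1<\infty\}.
\]
\end{ex}

\begin{ex}\textbf{(Noisy copies).}
Let $\nu$ be the law of fair coin tossing on $S=\{0,1\}^\infty$, and let $\cG_n$ be generated by the first $n$ digits. To sample from $\alpha_n(z)$, keep the first $n$ digits of $z$, flip the next one with probability $\epsilon_n\in(0,1/2)$, and toss all the others afresh. Then \eqref{filt} holds. However, $\alpha_n\alpha_n\ne\alpha_n$, so $\alpha_n$ is not a conditional distribution of $\nu$.
\end{ex}

We close this section with some consequences of \eqref{filt}. For $0\le n\le\infty$, call a probability $\rho$ \emph{$n$-regular} if $\rho\pi_n=\rho$ and $\pi_n(z)(H_n(z))=1$ for $\rho$-almost all $z$. For such a $\rho$, integrating $\pi_n(z)(A\cap H_n(y))$ with respect to $\rho(dz)$ yields
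\begin{equation}\label{reg}
\rho\bigl(A\cap H_n(y)\bigr)=\rho\bigl(H_n(y)\bigr)\,\pi_n(y)(A)\qquad\text{for all }y\in S\text{ and }A\in\cB.
\end{equation}
Consequently, if $\rho$ is $j$-regular for all $j\ge m$, then
\begin{equation}\label{chain}
\rho\bigl(H_n(y)\bigr)=\rho\bigl(H_m(y)\bigr)\prod_{j=m+1}^nr_j(y)\qquad\text{for all }y\in S\text{ and }n\ge m.
\end{equation}

Clearly $\nu$ is $n$-regular for all $n$. For $m<n\le\infty$, we have $\alpha_m\pi_n=\alpha_m\pi_{m+1}\pi_n=\alpha_m$. Since $X_{m+1}\sim\nu=\nu\alpha_m$, the measure $\alpha_m(X_{m+1})$ is a.s.\ $n$-regular. Using \eqref{rec}, \eqref{mart} and \eqref{pia}, we conclude that a.s.
\begin{equation}\label{good}
\sigma_m\text{ is $n$-regular for }m\le n\le\infty,\qquad\mu\text{ is $\infty$-regular},\qquad\sigma_m\alpha_m=\sigma_m.
\end{equation}
Also, a.s., $\alpha_n(z)(H_n(z))=1$ for $z=X_{n+1}$ and for $\sigma_n$-almost all $z$. We discard once and for all the null set on which any of these properties fails.

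\section{Asymptotics}

\subsection{Densities and total variation}

Since $\norm{\sigma_{n+1}-\sigma_n}\le w_n$, the case $\sum_nw_n<\infty$ is elementary, as noted in \cite{SRC}. On that event, a.s., $\norm{\sigma_n-\mu}\to0$ and
\begin{equation}\label{summ}
\mu=\nu\prod_{j\ge0}q_j+\sum_{n\ge0}w_n\,\alpha_n(X_{n+1})\prod_{j>n}q_j,
\end{equation}
so that $\mu$ can be decomposed term by term. Our main result settles the complementary event.

\begin{thm}\label{main}
Assume \eqref{K}. Then, a.s.\ on $\{\sum_nw_n=\infty\}$,
\[
\lim_n\norm{\sigma_n-\mu}=1-\mu(T).
\]
Moreover, a.s.\ on the same event, the restriction of $\mu$ to $T\cap V$ is absolutely continuous with respect to $\nu$, and its restriction to $(T\cap V)^c$ is singular with respect to $\nu$.
\end{thm}

The proof takes place on $S^\infty\times S$, whose points are written $(x,y)$, with the filtration $\cA_n=\cF_n\otimes\cB$. Define
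\[
Q(dx,dy)=P_\sigma(dx)\,\mu(x)(dy),\qquad R_m(dx,dy)=P_\sigma(dx)\,\sigma_m(x)(dy).
\]
By \eqref{mart}, $Q=R_n$ on $\cA_n$. We regard subsets of $S^\infty\times S$ as random subsets of $S$, and we often omit $x$ and $y$ from the notation. Put
\begin{gather*}
M_n=\sigma_n\bigl(H_n(y)\bigr),\qquad f_n=M_n/p_n,\qquad\kappa_n(dz)=b_n(z,y)\,\pi_n(y)(dz),\\
V_m=\{M_m>0\text{ and }r_j>0\text{ for all }j>m\}\in\cA_m,\\
h_n=1_{\{M_n\le1/4\}}\int\frac{(w_nb_n)^2}{w_nb_n+M_n}\,d\pi_n(y)\qquad\text{on }\{M_n>0\}.
\end{gather*}
Note that $V_m\subset U$, and that $V_0=V$ by \eqref{chain}.

\begin{lem}\label{key}
Fix $m\ge0$, and let $n$ range over the integers $n\ge m$.
\begin{itemize}
\item[(a)] On $V_m$, $\sigma_n$ has density $f_n/f_m$ with respect to $\sigma_m$, and
\begin{equation}\label{frec}
f_{n+1}=q_nf_n+w_n\,b_n(X_{n+1},y)/p_n,\qquad\int b_n(z,y)\,\sigma_n(dz)=M_n.
\end{equation}
\item[(b)] $Q$-a.s.\ on $V_m$, we have $M_n>0$, $\kappa_n$ is a probability, and
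\[
Q(X_{n+1}\in\cdot\mid\cA_n)=q_n\sigma_n+w_n\kappa_n.
\]
\item[(c)] $Q$-a.s.\ on $V_m$, there is a finite random $C$ such that $\sum_{j=m}^{n}h_j\le32\log f_{n+1}+C$ for all $n$.
\item[(d)] Let $Z_n$ be $\cA_n$-measurable and let $g_n=g_n(x,y,z)$ be $\cA_n\otimes\cB$-measurable, both with values in $[0,\infty)$. Viewing $g_n$ as a function of $z$, suppose that
\[
Z_{n+1}=q_nZ_n+w_n\,g_n(X_{n+1})\quad\text{and}\quad\sigma_n(g_n)=Z_n\qquad\text{on }V_m.
\]
Then $\sup_nZ_n<\infty$, $Q$-a.s.\ on $V_m\cap\{\sum_nw_n\,\kappa_n(1\wedge w_ng_n)<\infty\}$.
\end{itemize}
\end{lem}

\begin{proof}
All the computations are on $V_m$.

(a) By \eqref{chain}, $\sigma_m(H_n(y))=f_m\,p_n>0$. Only countably many atoms of $\cG_n$ have positive $\sigma_m$-measure. By \eqref{reg}, the restrictions of $\sigma_n$ and $\sigma_m$ to such an atom are proportional, and their ratio is $M_n/(f_mp_n)=f_n/f_m$. Next, $\sigma_n(H_{n+1}(y))=M_nr_{n+1}$ and $p_{n+1}=p_nr_{n+1}$. So the first identity in \eqref{frec} follows from \eqref{rec}, and the second from $\sigma_n\alpha_n=\sigma_n$.

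(b) By (a), the restriction of $Q$ to $V_m$ has density $1_{V_m}f_n/f_m$ with respect to $R_m$ on $\cA_n$. In particular, $M_n>0$ $Q$-a.s.\ on $V_m$. The function $b_n(\cdot,y)$ vanishes $\sigma_n$-a.e.\ outside $H_n(y)$. Thus \eqref{reg} gives
\[
b_n(z,y)\,\sigma_n(dz)=M_n\,\kappa_n(dz),
\]
and $\kappa_n$ is a probability by \eqref{frec}. Write
\[
f_{n+1}/f_n=1+u(X_{n+1}),\qquad\text{where }u(z)=w_n\{b_n(z,y)/M_n-1\}.
\]
Under $R_m$, the conditional law of $X_{n+1}$ given $\cA_n$ is $\sigma_n$. By Bayes' formula, under $Q$ it is $(1+u)\,\sigma_n=q_n\sigma_n+w_n\kappa_n$.

(c) Since $\sigma_n(u)=0$,
\begin{equation}\label{hel}
E_Q\bigl\{(f_n/f_{n+1})^{1/2}\mid\cA_n\bigr\}=\int\sqrt{1+u}\,d\sigma_n=1-\frac12\int\bigl(\sqrt{1+u}-1\bigr)^2d\sigma_n.
\end{equation}
Suppose $M_n\le1/4$. On the set $\{b_n\ge1/2\}$, we have $u\ge v:=w_nb_n/(2M_n)$, and so
\[
\bigl(\sqrt{1+u}-1\bigr)^2\ge\frac{v^2}{4(1+v)}\ge\frac{(w_nb_n)^2}{16\,M_n\,(w_nb_n+M_n)}.
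\]
This set carries at least half of the integral defining $h_n$. Indeed, that integral is the $\kappa_n$-mean of $w_n^2b_n/(w_nb_n+M_n)$, a nondecreasing function of $b_n$, and $\kappa_n(b_n<1/2)\le1/2$.

Since $\sigma_n\ge M_n\pi_n(y)$, the quantity \eqref{hel} is at most $1-h_n/64\le e^{-h_n/64}$. The same bound is trivial when $M_n>1/4$. Hence
\[
1_{V_m}\,(f_m/f_n)^{1/2}\exp\Bigl(\frac1{64}\sum_{m\le j<n}h_j\Bigr)
\]
is a nonnegative $Q$-supermartingale. Its paths are $Q$-a.s.\ bounded, which is (c).

(d) Fix $K\ge1$ and $\epsilon>0$. The function $\phi_K(s)=1\wedge(s/K)$ is concave, nondecreasing and subadditive. Let $d_n^K=w_n\,\kappa_n\{\phi_K(w_ng_n)\}$. We use (b), with Jensen's inequality for the $\sigma_n$-part and subadditivity for the $\kappa_n$-part, to get
\[
E_Q\{\phi_K(Z_{n+1})\mid\cA_n\}\le q_n\phi_K(Z_n)+w_n\phi_K(Z_n)+d_n^K=\phi_K(Z_n)+d_n^K.
\]
Let $\tau=\inf\{n\ge m:d_m^K+\cdots+d_n^K>\epsilon\}$. Then
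\[
1_{V_m}\Bigl\{\phi_K(Z_{n\wedge\tau})+\epsilon-\sum_{m\le j<n\wedge\tau}d_j^K\Bigr\}
\]
is a nonnegative $Q$-supermartingale. The maximal inequality at level $1$ gives
\[
Q\Bigl(V_m,\ \sup_nZ_n=\infty,\ \sum_nd_n^K\le\epsilon\Bigr)\le E_Q\{\phi_K(Z_m)\}+\epsilon.
\]
As $K\to\infty$, the expectation on the right tends to $0$. Also, by dominated convergence, $\sum_nd_n^K\downarrow0$ wherever $\sum_nd_n^1<\infty$. Letting $K\to\infty$ and then $\epsilon\to0$ proves (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We find the Lebesgue decomposition of $\mu$ with respect to every $\sigma_m$, and then deduce the limit of $\norm{\sigma_n-\mu}$.

\smallskip
\emph{Step 1: $Q$-a.s.\ on $V_m$, $\sup_nf_n<\infty$ if and only if $y\in T$.}
If $y\in D$, then $f_n\le1/\inf_jp_j$. Suppose $\Sigma(y)<\infty$. Since $1\wedge s\le2s/(1+s)$ for $s\ge0$,
\[
\sum_nw_n\,\kappa_n(1\wedge w_nb_n/p_n)\le2\,\Sigma(y)<\infty.
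\]
So $(f_n)$ is bounded, by Lemma \ref{key}(d) with $Z_n=f_n$ and $g_n=b_n/p_n$.

Conversely, suppose $y\notin D$ and $f_n\le K$ for all $n$, where $1\le K<\infty$. Then $M_n\le Kp_n\to0$. Hence, for large $n$, the $n$-th term of \eqref{Sig} is at most $Kh_n$. Lemma \ref{key}(c) gives $\sum_{n\ge m}h_n<\infty$, so $\Sigma(y)<\infty$.

\smallskip
\emph{Step 2: the decomposition on $V_m$.}
Let $L_{m,n}=1_{V_m}f_n/f_m$ and $L_m=\limsup_nL_{m,n}$. Apply (M1) to $Q(\cdot\cap V_m)$ and $R_m$. Take sets of the form $F\times A$, with $F$ any measurable subset of $S^\infty$ and $A$ in a countable field generating $\cB$. We obtain that, a.s., $L_{m,n}\to L_m<\infty$ $\sigma_m$-a.e.\ and
\[
\mu(A\cap V_m)=\int_AL_m\,d\sigma_m+\mu\bigl(A\cap V_m\cap\{L_m=\infty\}\bigr)\qquad\text{for all }A\in\cB.
\]
By Step 1, the restriction of $\mu$ to $V_m\cap T$ has density $L_m$ with respect to $\sigma_m$. Its restriction to $V_m\setminus T$ is singular with respect to $\sigma_m$.

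\smallskip
\emph{Step 3: the mass outside $V_m$.}
For $i\ge1$, define
\[
C_i=\{y\in H_{i-1}(X_i):r_i(y)=0\text{ or }M_i(y)>0\}\in\cA_i.
\]
The set $H_{i-1}(X_i)\setminus C_i$ is a union of $\sigma_i$-null atoms of $\cG_i$. There are only countably many of them, since each has positive $\pi_{i-1}(X_i)$-measure. The measure $w_{i-1}\alpha_{i-1}(X_i)$ is carried by $H_{i-1}(X_i)$ and is at most $\sigma_i$, so it vanishes on $C_i^c$.

Let $B_{N,n}=\bigcap_{N<i\le n}C_i^c$ and $B_N=\bigcap_{i>N}C_i^c$. Iterating \eqref{rec} from time $N$ gives
\[
E\{\mu(B_N)\mid\cF_n\}\le\sigma_n(B_{N,n})\le\prod_{j=N}^{n-1}q_j.
\]
Letting $n\to\infty$, we get $\mu(B_N)\le\prod_{j\ge N}q_j$ a.s.

For the rest of the proof we work on $\{\sum_nw_n=\infty\}$, where all these products vanish. Thus $\mu$-almost every $y$ lies in infinitely many $C_i$. If such a $y$ belongs to $U$, then $y\in V_i$ for every large $i$ with $y\in C_i$. Therefore
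\begin{equation}\label{cover}
\mu\Bigl(U\setminus\bigcup_mV_m\Bigr)=0.
\end{equation}
If such a $y$ does not belong to $V_m$, then $\sigma_m(H_n(y))=0$ for large $n$, by \eqref{chain}. Hence $y$ lies in the union of those sets $H_{i-1}(X_i)$ that are $\sigma_m$-null. So the restriction of $\mu$ to $V_m^c$ is singular with respect to $\sigma_m$.

\smallskip
\emph{Step 4: conclusion.}
By Steps 2 and 3, the absolutely continuous part of $\mu$ with respect to $\sigma_m$ is its restriction to $V_m\cap T$. For $m=0$, this is the second assertion of the theorem. For every $m$, it gives
\[
\norm{\sigma_m-\mu}\ge1-\mu(V_m\cap T)\ge1-\mu(T).
\]
For the upper bound, fix $N\le n$ and $A\in\cB$. Split $A\cap T\cap\bigcup_{m\le N}V_m$ into disjoint sets, the $m$-th contained in $T\cap V_m$. Lemma \ref{key}(a) and Step 2 yield
\[
\mu(A)-\sigma_n(A)\le1-\mu(T)+\mu\Bigl(T\setminus\bigcup_{m\le N}V_m\Bigr)+\sum_{m\le N}\int(L_m-L_{m,n})^+\,d\sigma_m.
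\]
The right side does not depend on $A$, so it bounds $\norm{\sigma_n-\mu}$. The integrals tend to $0$ as $n\to\infty$, by dominated convergence. Since $T\subset U$, it remains to let $N\to\infty$ and use \eqref{cover}.
\end{proof}

\subsection{Atoms}

Part (a) of the next result extends the quadratic variation criterion for urns in \cite{PEM}. Part (b) is its converse.

\begin{thm}\label{atoms}
Assume \eqref{K}.
\begin{itemize}
\item[(a)] A.s.\ on $\{\sum_nw_n^2=\infty\}$, there is $y\in S$ such that $\mu(H_\infty(y))=1$ and $\mu=\pi_\infty(y)$.
\item[(b)] A.s.\ on $\{\sum_nw_n^2<\infty\}$, $\mu(H_\infty(y))=0$ for every $y\notin D$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Fix $G\in\cG_m$. For $n\ge m$, the bounded martingale $\sigma_n(G)$ has increments $w_n\{1_G(X_{n+1})-\sigma_n(G)\}$. Therefore
\[
E\sum_{n\ge m}w_n^2\,\sigma_n(G)\{1-\sigma_n(G)\}\le1.
\]
By \eqref{mart}, $\mu(G)\in\{0,1\}$ a.s.\ on $\{\sum_nw_n^2=\infty\}$. Let $G$ range over a countable subfield of $\bigcup_m\cG_m$ generating $\cG_\infty$. It follows that $\mu$ is carried by a single atom $H_\infty(y)$. Then $\mu=\pi_\infty(y)$, by \eqref{reg} and \eqref{good}.

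(b) Write $\rho^{\otimes2}=\rho\times\rho$ and $\eta_n=\alpha_n(X_{n+1})$. Since $E(\eta_n\mid\cF_n)=\sigma_n$ by \eqref{good},
\[
E\bigl(\sigma_{n+1}^{\otimes2}\mid\cF_n\bigr)=(1-w_n^2)\,\sigma_n^{\otimes2}+w_n^2\,E\bigl(\eta_n^{\otimes2}\mid\cF_n\bigr).
\]
Fix $K>0$, let $\tau=\inf\{n:w_0^2+\cdots+w_n^2>K\}$, and define the finite measure
\[
\Lambda=\nu^{\otimes2}+E\sum_{n<\tau}w_n^2\,\eta_n^{\otimes2}.
\]
Then $E\,\sigma_{n\wedge\tau}^{\otimes2}\le\Lambda$ for all $n$. By \eqref{mart} and Fatou's lemma,
\[
E\bigl\{1_{\{\tau=\infty\}}\,\mu^{\otimes2}(B)\bigr\}\le\Lambda(B)
\]
whenever $B$ is a finite union of measurable rectangles. By the monotone class theorem, this holds for all $B\in\cB\otimes\cB$.

Take $B=\{(y,z):y\notin D,\ z\in H_\infty(y)\}$. If $y\notin D$, then $\prod_{j>m}r_j(y)=0$ for every $m$. By \eqref{chain}, $H_\infty(y)$ is then null for $\nu$ and for every $\eta_n$. Thus $\Lambda(B)=0$, and $\mu^{\otimes2}(B)=0$ a.s.\ on $\{\tau=\infty\}$. Since $D\in\cG_\infty$, the set $B$ contains $H_\infty(y)\times H_\infty(y)$ for each $y\notin D$. Letting $K\to\infty$ completes the proof.
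\end{proof}

We can now read off statements (i)--(iii) of the Introduction.

\begin{cor}\label{corp}
Let $\sigma$ be a partition strategy, and let $T=D\cup\{\Sigma_1<\infty\}$.
\begin{itemize}
\item[(a)] A.s., $\mu(\cdot\cap T)$ is the absolutely continuous part of $\mu$ with respect to $\nu$, and $\norm{\sigma_n-\mu}\to1-\mu(T)$.
\item[(b)] If the weights are nonrandom, then $\mu\ll\nu$ a.s.\ if and only if $\nu(T)=1$, and $\mu$ is a.s.\ singular if and only if $\nu(T)=0$.
\item[(c)] Suppose $H_\infty(y)=\{y\}$ for all $y$. Then $\mu$ is a point mass a.s.\ on $\{\sum_nw_n^2=\infty\}$.
\item[(d)] Suppose $\nu$ is diffuse. Then $\mu$ is diffuse a.s.\ on $\{\sum_nw_n^2<\infty\}$.
\end{itemize}
\end{cor}

\begin{proof}
On $\{\sum_nw_n=\infty\}$, (a) follows from Theorem \ref{main} and Example \ref{part}. On the complementary event, $T=S$, $\norm{\sigma_n-\mu}\to0$, and $\mu\ll\nu$ by \eqref{summ}. For nonrandom weights, $E\,\mu(T)=\nu(T)$, which gives (b). Part (c) follows from Theorem \ref{atoms}(a). In (d), $\mu$ has no atoms outside $D$ by Theorem \ref{atoms}(b), and none in $D$ by part (a).
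\end{proof}

The assumption of (c) holds when the mesh of $\cH_n$ tends to $0$. So the bounds $c_n\le w_n\le1-a$ in \cite[Th.~15]{SRC} can be replaced by the single condition $\sum_nw_n^2=\infty$ a.s. For diffuse $\nu$, this condition is also necessary.

\subsection{Dimension}

The series \eqref{St} with $t<1$ measure how concentrated the singular part is.

\begin{thm}\label{dim}
Let $\sigma$ be a partition strategy. Then, a.s., for $\mu$-almost all $y\notin D$,
\[
\ell(y):=\liminf_n\frac{\log\mu(H_n(y))}{\log p_n(y)}=\sup\bigl\{t\in(0,1):\Sigma_t(y)<\infty\bigr\},
\]
where $\sup\emptyset=0$.
\end{thm}

\begin{proof}
We argue $Q$-a.s.\ on $\{y\notin D\}$, where $p_n\downarrow0$. Lemma \ref{key} applies with $m=0$, $V_0=S$ and $\kappa_n=\nu(\cdot\mid H_n(y))$.

Clearly $\ell\ge0$. Since $\int p_n(y)/\mu(H_n(y))\,\mu(dy)\le1$, Fatou's lemma gives $\liminf_np_n/\mu(H_n(y))<\infty$. Hence $\ell\le1$. As $\Sigma_t$ is nondecreasing in $t$, it suffices to prove, for rationals $0<s<t<1$, that
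\[
\Sigma_t<\infty\ \Rightarrow\ \ell\ge t\qquad\text{and}\qquad\ell>t\ \Rightarrow\ \Sigma_s<\infty.
\]

\emph{First implication.}
For $j\ge0$, let $B_j$ be the first of the cells $H_0(y),H_1(y),\ldots$ whose $\nu$-measure is at most $2^{-j}$. Put $\psi=\sum_j2^{jt}1_{B_j}$, and set $\psi=0$ if $y\in D$. Then $\nu(\psi)<\infty$ and, for every $z$,
\[
\pi_n\psi(z)\le\sum_{j\ge0}2^{jt}\min\{1,\,2^{-j}/p_n(z)\}\le c_t\,p_n(z)^{-t},
\]
where $c_t$ depends only on $t$. Since $\alpha_n=\pi_n$ and $\sigma_n\pi_n=\sigma_n$, Lemma \ref{key}(d) applies to $Z_n=\sigma_n(\psi)$ and $g_n=\pi_n\psi$. Moreover,
\[
\sum_nw_n\,\kappa_n(1\wedge w_ng_n)\le\sum_nw_n\,(1\wedge c_t\,w_n\,p_n^{-t}),
\]
which is finite when $\Sigma_t<\infty$. On that event, therefore, $Z=\sup_nZ_n<\infty$.

There are only countably many cells, so \eqref{mart} gives $\mu(B_j)=\lim_n\sigma_n(B_j)\le2^{-jt}Z$. If $2^{-j-1}<p_n\le2^{-j}$, then $H_n(y)\subset B_j$. Hence $\mu(H_n(y))\le2Z\,p_n^t$ for all $n$, and $\ell\ge t$.

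\smallskip
\emph{Second implication.}
Fix $v\in(s,t)$ and put
\[
N_n=\sigma_{n+1}\bigl(H_n(y)\bigr)=q_nM_n+w_n1_{H_n(y)}(X_{n+1})=p_nf_{n+1}.
\]
We first show that, on $\{\ell>t\}$,
\begin{equation}\label{small}
N_n\le p_n^v\qquad\text{for all large }n.
\end{equation}
Let $\tau_j=\inf\{n:p_n\le2^{-j}\text{ and }N_n>p_n^v\}$. The set $\{\tau_j=n\}$ has the form $\bigcup_{H\in\cH_n}F_H\times H$, with $F_H\in\cF_{n+1}$. On $F_H$ we have $\nu(H)^t\le2^{-j(t-v)}\sigma_{n+1}(H)$. Therefore
\begin{align*}
Q\bigl(\tau_j=n,\ \mu(H_n(y))\le p_n^t\bigr)&\le\sum_{H\in\cH_n}E\{1_{F_H}\,\nu(H)^t\}\\
&\le2^{-j(t-v)}\sum_{H\in\cH_n}E\{1_{F_H}\,\sigma_{n+1}(H)\}=2^{-j(t-v)}\,Q(\tau_j=n).
\end{align*}
Sum over $n$ and apply the Borel--Cantelli lemma. For all large $j$, either $\tau_j=\infty$ or $\mu(H_{\tau_j}(y))>p_{\tau_j}^t$. Since every $p_n$ is positive, $\tau_j\to\infty$. So the second alternative fails for large $j$ on $\{\ell>t\}$, and \eqref{small} follows.

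Now work on the event where \eqref{small} holds. For large $n$,
\[
M_{n+1}=p_{n+1}N_n/p_n\le p_{n+1}^v.
\]
Hence $h_n\ge e_n:=w_n^2/(w_n+p_n^v)$ for large $n$. As $f_{n+1}\le1/p_n$, Lemma \ref{key}(c) gives a finite random $C'$ such that
\[
\sum_{j\le n}e_j\le32\log(1/p_n)+C'\qquad\text{for all }n.
\]
The indices $n$ with $2^{-i-1}<p_n\le2^{-i}$ thus contribute $O(i+1)$ to $\sum_ne_n$. It follows that $\sum_np_n^{v-s}e_n<\infty$.

If $w_n\le p_n^v$, the $n$-th term of $\Sigma_s$ is at most $w_n^2p_n^{-s}\le2p_n^{v-s}e_n$. These terms are summable. If $w_n>p_n^v$, the $n$-th term is at most $w_n$. To sum the latter terms, consider the events
\[
\{w_n>p_n^v,\ X_{n+1}\in H_n(y)\}.
\]
Each of them implies $N_n>p_n^v$, so only finitely many occur. By Lemma \ref{key}(b), the $n$-th one has $Q$-conditional probability at least $w_n1_{\{w_n>p_n^v\}}$ given $\cA_n$. By (M2), $\sum_nw_n1_{\{w_n>p_n^v\}}<\infty$. Thus $\Sigma_s<\infty$.
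\end{proof}

\subsection{Examples}

We begin with the problem left open in \cite{SRC}.

\begin{ex}\label{dir}\textbf{(Dirichlet weights).}
Take a partition strategy with $w_n=1/(n+1+c)$, where $c>0$. Then
\[
\sigma_n=\frac{c\,\nu+\sum_{i=1}^n\nu\bigl(\cdot\mid H_{i-1}(X_i)\bigr)}{n+c}.
\]
For $n\ge1$, the terms of $\Sigma_t$ are comparable with $1/(n+n^2p_n^t)$. If $p_n^t\le1/n$ for some $n$, then monotonicity of $(p_j)$ gives
\[
\sum_{n<j\le2n}\frac1{j+j^2p_j^t}\ge\frac16.
\]
So $\Sigma_t<\infty$ forces $np_n^t>1$ for large $n$. Consequently, $\Sigma_t<\infty$ if and only if $\sum_{n\ge1}n^{-2}p_n^{-t}<\infty$. The latter series converges on $D$, and therefore
\[
T=\Bigl\{y:\ \sum_{n\ge1}\frac1{n^2\,\nu(H_n(y))}<\infty\Bigr\}.
\]
By Corollary \ref{corp}, $\mu$ is a.s.\ absolutely continuous on $T$ and singular on $T^c$. In particular,
\[
\mu\ll\nu\ \text{ a.s.}\quad\Longleftrightarrow\quad\norm{\sigma_n-\mu}\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad\nu(T)=1.
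\]
If $\nu$ is diffuse, then $\mu$ is a.s.\ diffuse, however fast the partitions are refined. This contrasts with the Dirichlet process, which is discrete. By Theorem \ref{dim}, a.s., for $\mu$-almost all $y\notin D$,
\[
\ell(y)=\min\Bigl\{1,\ \liminf_n\frac{\log n}{\log(1/p_n(y))}\Bigr\}.
\]

The limit of $\norm{\sigma_n-\mu}$ can be random. Let $\cH_0=\{B,B^c\}$, and refine quickly on $B$ and slowly on $B^c$, so that $T=B^c$. The sequence $\sigma_n(B)$ is the proportion in a classical P\'olya urn. Hence $\lim_n\norm{\sigma_n-\mu}=\mu(B)$ has the beta distribution with parameters $c\,\nu(B)$ and $c\,\nu(B^c)$.
\end{ex}

\begin{ex}\label{pow}\textbf{(Power weights).}
Let $\nu$ be Lebesgue measure on $S=[0,1)$, and fix $a,\theta>0$. Let $\cH_n$ consist of the dyadic intervals of length $2^{-\lfloor\theta\log_2(n+1)\rfloor}$. Suppose that $n^aw_n$ lies between two positive constants for $n\ge1$. The terms of $\Sigma_t$ are then of order $\min\{n^{-a},n^{\theta t-2a}\}$. So $\Sigma_t<\infty$ if and only if $a>1$ or $\theta t<2a-1$. There are three cases, each holding a.s.
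\begin{itemize}
\item If $a\le1/2$, then $\mu$ is a point mass.
\item If $a>1$ or $\theta<2a-1$, then $\mu$ has a density and $\norm{\sigma_n-\mu}\to0$.
\item If $1/2<a\le1$ and $\theta\ge2a-1$, then $\mu$ is diffuse and singular, and its Hausdorff dimension is $(2a-1)/\theta$.
\end{itemize}
For the last claim, note that every sufficiently fine dyadic partition occurs among the $\cH_n$. Billingsley's lemma \cite[Sect.~1.4]{BP} then says that a Borel set of positive $\mu$-measure, on which $\ell$ is constant, has that constant as its Hausdorff dimension.
\end{ex}

\begin{ex}\textbf{(The weights alone do not decide).}
Take $S$ and $\nu$ as in Example \ref{pow}, and any nonrandom weights with $\sum_nw_n=\infty$ and $\sum_nw_n^2<\infty$. Use dyadic partitions of mesh $p_n\downarrow0$. If $p_n\le w_n$ whenever $w_n>0$, then $\mu$ is a.s.\ singular. If $p_n$ decreases so slowly that $\sum_nw_n^2/p_n<\infty$, then $\mu\ll\nu$ a.s. Both choices are always possible. Throughout this range of weights, any criterion for a density must therefore involve the partitions.
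\end{ex}

\begin{ex}\textbf{(Kernels that need not be dominated).}
Let $\alpha_n=\pi_n$. If $\cG_n$ does not depend on $n$, then $r_n=1$ $\nu$-a.e.\ for $n\ge1$, so $\nu(D)=1$. Hence $\norm{\sigma_n-\mu}\to0$ a.s.\ for all weights, in agreement with \cite[Th.~10]{KBDS}.

At the other extreme, let $\nu$ be the product Lebesgue measure on $S=[0,1]^\infty$, and let $\cG_n$ be generated by the first $n$ coordinates. Then $\nu(U)=0$. Hence, a.s., $\norm{\sigma_n-\mu}$ tends to $0$ if $\sum_nw_n<\infty$ and to $1$ otherwise.
\end{ex}

\section{Some questions for future work}

The results above leave the following points open.
\begin{itemize}
\item When $\mu(T)=1$, Theorem \ref{main} gives no rate for $\norm{\sigma_n-\mu}\to0$. One may ask whether the tails of the series \eqref{Sig} provide one.
\item Theorem \ref{dim} is proved only for partitions, and it identifies only an exponent. The exact Hausdorff gauge of $\mu$ is of particular interest when $1/2<a\le1$ and $\theta=2a-1$ in Example \ref{pow}, where $\mu$ is singular but has dimension $1$.
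\item The weights may depend on the data, but the filtration $(\cG_n)$ is fixed in advance. It would be useful to have a series test for partitions that are refined in response to the observations.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BC} Battiston M., Cappello L. (2026) Limit theorems for almost conditionally identically distributed random variables, arXiv:2611.28967.

\bibitem{SRC} Berti P., Dreassi E., Leisen F., Pratelli L., Rigo P. (2023) Bayesian predictive inference without a prior, \emph{Statist. Sinica}, 33, 2405--2429; arXiv:2104.11643.

\bibitem{KBDS} Berti P., Dreassi E., Leisen F., Pratelli L., Rigo P. (2023) Kernel based Dirichlet sequences, \emph{Bernoulli}, 29, 1321--1342; arXiv:2106.00114.

\bibitem{REV} Berti P., Dreassi E., Leisen F., Pratelli L., Rigo P. (2025) A probabilistic view on predictive constructions for Bayesian learning, \emph{Statist. Sci.}, 40, 25--39.

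\bibitem{CLASS} Berti P., Dreassi E., Pratelli L., Rigo P. (2021) A class of models for Bayesian predictive inference, \emph{Bernoulli}, 27, 702--726.

\bibitem{ASY} Berti P., Dreassi E., Pratelli L., Rigo P. (2021) Asymptotics of certain conditionally identically distributed sequences, \emph{Statist. Probab. Lett.}, 168, 108923.

\bibitem{BPR04} Berti P., Pratelli L., Rigo P. (2004) Limit theorems for a class of identically distributed random variables, \emph{Ann. Probab.}, 32, 2029--2052.

\bibitem{BPR13} Berti P., Pratelli L., Rigo P. (2013) Exchangeable sequences driven by an absolutely continuous random measure, \emph{Ann. Probab.}, 41, 2090--2102.

\bibitem{BP} Bishop C.J., Peres Y. (2017) \emph{Fractals in Probability and Analysis}, Cambridge University Press.

\bibitem{CSS} Chorbadzhiyska Y.R., Sariev H., Savov M. (2025) Some developments of exchangeable measure-valued P\'olya sequences, arXiv:2505.01594.

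\bibitem{DUR} Durrett R. (2019) \emph{Probability: Theory and Examples}, 5th edition, Cambridge University Press.

\bibitem{HIL} Hilbert T., Christensen D., Svardal T., R{\o}nneberg L., Stoltenberg E.A. (2026) Posterior uncertainty for kernel density estimates via predictive inference, arXiv:2607.03927.

\bibitem{KLS} Kabanov Yu.M., Liptser R.Sh., Shiryaev A.N. (1977) On the question of absolute continuity and singularity of probability measures, \emph{Math. USSR Sb.}, 33, 203--221.

\bibitem{KP} Kahane J.-P., Peyri\`ere J. (1976) Sur certaines martingales de Benoit Mandelbrot, \emph{Adv. Math.}, 22, 131--145.

\bibitem{KAK} Kakutani S. (1948) On equivalence of infinite product measures, \emph{Ann. of Math.}, 49, 214--224.

\bibitem{LPP} Lyons R., Pemantle R., Peres Y. (1995) Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes, \emph{Ann. Probab.}, 23, 1125--1138.

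\bibitem{PEM} Pemantle R. (1990) A time-dependent version of P\'olya's urn, \emph{J. Theoret. Probab.}, 3, 627--637.

\bibitem{RS} Robbins H., Siegmund D. (1971) A convergence theorem for non negative almost supermartingales and some applications, in \emph{Optimizing Methods in Statistics}, Academic Press, 233--257.

\bibitem{SS} Sariev H., Savov M. (2023) Characterization of exchangeable measure-valued P\'olya urn sequences, arXiv:2305.10083.

\end{thebibliography}

\end{document}
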